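\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{d_{\mathcal{P}}}
\newcommand{\MCE}{\mathit{MCE}}

\title{The Error Bounds of Weak-to-Strong Generalization:\\
A Simpler Proof and a Sharper Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

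\begin{abstract}
In weak-to-strong generalization, a strong model is trained on the
predictions of a weaker one. The main theorem of \citet{yao2025a} says that
the KL errors of the two models differ by at most a constant times the square
root of their disagreement. We prove it by integrating one Taylor expansion
and applying Cauchy--Schwarz, with no variational formula and no Pinsker
inequality. The argument covers classification and regression at once. It
gives the constant $\sqrt{2/\gamma}$, where $\gamma$ bounds the outputs from
below, and this is asymptotically optimal as $\gamma\to0$. We also observe
that the accompanying calibration bound fails as stated. Finally, we derive
the two regression guarantees of the same paper from a single first-order
condition.
\end{abstract}

\section{Introduction}

A model that is more capable than its human supervisors has to learn from
imperfect labels. \citet{burns2023} study this situation by letting a weak
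model supervise a strong one, and find that the student often beats its
teacher. The effect is known as Weak-to-Strong Generalization (W2SG).

\citet[Theorem 4.1]{yao2025a} limit how far the student can move from its
teacher in either direction. For a target $F^\star$, a teacher $F_w$, a
student $F_{sw}$ and the KL loss $\dist$, their main theorem reads
\[
\bigl|\dist(F^\star,F_{sw})-\dist(F^\star,F_w)\bigr|
\le \cO\Bigl(\sqrt{\dist(F_{sw},F_w)}\Bigr).
\]
Their argument uses the Donsker--Varadhan formula and Hoeffding's lemma. The
simplest later route we know passes through total variation and a Pinsker-type
inequality \citep{yao2025c}. This leaves two questions:
\textit{Does the bound need any information-theoretic inequality? How large
must its constant be?}

Both are answered by working with the log-ratio $L$ of the two models.
Firstly, the difference of their errors is the mean of $L$ under $F^\star$.
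Secondly, by Taylor's theorem, their disagreement is at least
$\frac\gamma2\int L^2$ when all outputs lie in $[\gamma,1]$. A squared mean is
at most a second moment, and the theorem follows with constant
$\sqrt{2/\gamma}$. A two-class example shows that this is optimal up to a
factor $1-\cO(\gamma)$.

We then turn to the other three theorems in the body of \citet{yao2025a}. The
calibration bound has a counterexample on two inputs. The two regression
bounds, which say that the student gains at least its disagreement with the
teacher, have a short common proof. For the finite-sample bound, it removes
the comparison between the empirical and the population minimizer.

\section{Related Work}

This section covers earlier proofs in W2SG. The sources of our tools are given
in Appendix~\ref{app:related}.

\paragraph{Two-sided error bounds.}
\citet{yao2025a} give the bound above with the constant
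$C_1=\frac{\sqrt2}{\gamma}\log\frac1\gamma$. \citet{yao2025b} state it for
both directions of KL and for cross-entropy, and refine the constant on the
lower side. The closest proof to ours is that of \citet{yao2025c}, who treat
$f$-divergences using the mean value theorem, a comparison with total
variation, and Jensen's inequality. For KL, that route gives the constant
$\sqrt2/\gamma$. We skip the passage through total variation, which removes
Pinsker's inequality and saves a factor $\gamma^{-1/2}$.

\paragraph{Gain and misfit.}
For squared loss and a convex student class, \citet{charikar2024} show that
the student's gain is at least its misfit, with a sampling error of order
$n^{-1/4}$. Reverse-KL versions with error $n^{-1/2}$ are stated by
\citet{yao2025a,yao2025b}. \citet{mulgund2025} obtain the realizable case for
Bregman divergences from the Pythagorean inequality, and \citet{xu2026} give
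bounds in expectation without convexity.

\section{Preliminaries}

\subsection{Classification and Regression}

Let $\cP$ be the data distribution on $\cX$. We describe each setting of
\citet{yao2025a} by a measure space $(\Omega,\mu)$. Unmarked integrals are
taken against $\mu$. A \emph{model} is a measurable function
$F:\Omega\to[\gamma,1]$ with $\int F=1$, and
\[
\dist(F,G)=\int F\log\frac FG .
\]

\paragraph{Setting 1: KL divergence loss.}
Take $\Omega=\cX\times\{1,\dots,k\}$, and let $\mu$ be the product of $\cP$
and counting measure. A classifier gives a model by letting $F(x,i)$ be its
probability for class $i$ at $x$. Then
$\dist(F,G)=\E_{x\sim\cP}\,\mathrm{D}_{\mathrm{KL}}(F(x)\|G(x))$.

\paragraph{Setting 2: Output distribution divergence.}
Take $\Omega=\cX$ and $d\mu=dx$. Models are regression functions whose outputs
are normalized over the domain.

\medskip
The floor $\gamma>0$ is the one used by \citet{yao2025a}. It is introduced in
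their proofs (their Appendices B.1, B.2 and B.6), and their hidden constants
depend on it. Proposition~\ref{prop:sharp} shows that this dependence is
unavoidable. Directly from the definitions,
\begin{equation}\label{eq:trivial}
\mu(\Omega)\le 1/\gamma
\qquad\text{and}\qquad
\dist(F,G)\le\log(1/\gamma).
\end{equation}

\subsection{Weak-to-strong Generalization}

The target $F^\star$ and the teacher $F_w$ are models. The student has a fixed
representation $h_s$ and a class of heads $\cF_s$, so it chooses from a set of
models $V_s=\{f\circ h_s:f\in\cF_s\}$. The \emph{ceiling model} $F_s$
minimizes $\dist(F^\star,\cdot)$ over $V_s$. The weakly supervised student
$F_{sw}$ minimizes either the forward loss $\dist(F_w,\cdot)$ or the reverse
loss $\dist(\cdot,F_w)$ over $V_s$. As usual, the minimizers named in a
statement are assumed to exist, and suprema over $V_s$ to be measurable.

\section{Universal Results in W2SG}

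\subsection{Generalization Error Bounds}

The following result contains Theorem 4.1 of \citet{yao2025a} and its
extension to regression.

\begin{theorem}[Proved in Appendix~\ref{app:main}]\label{thm:main}
In either setting, let $F^\star$, $F_w$ and $F_{sw}$ be any three models. Let
$D$ be either $\dist(F_{sw},F_w)$ or $\dist(F_w,F_{sw})$. Then
\[
\bigl|\dist(F^\star,F_{sw})-\dist(F^\star,F_w)\bigr|
\le\sqrt{\frac{2D}{\gamma}} .
\]
\end{theorem}

\begin{remark}
The proof uses no lower bound on $F^\star$. It therefore applies to one-hot
targets as well, with $0\log0=0$.
\end{remark}

\paragraph{Lower and upper bounds.}
A student that beats its teacher by $\Delta$ must have disagreement at least
$\gamma\Delta^2/2$. So must a student that falls behind by $\Delta$. Neither
conclusion depends on how the student was trained.

\paragraph{The constant.}
We have $\sqrt{2/\gamma}<C_1$ for all $\gamma\le0.49$. The next result
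recovers $C_1$ in the remaining range too, and shows that there is almost no
room for improvement when $\gamma$ is small.

\begin{proposition}[Proved in Appendix~\ref{app:sharp}]\label{prop:sharp}
\textup{(a)} Theorem~\ref{thm:main} also holds with the constant
$\sqrt2\,(1-\gamma)/\gamma$, which is at most $C_1$, in place of
$\sqrt{2/\gamma}$.
\textup{(b)} For $\gamma<1/2$, any constant that is valid for binary
classification is at least
$\frac{1-2\gamma}{\sqrt{1-\gamma}}\sqrt{2/\gamma}$.
\end{proposition}

\subsection{Calibration Error Bound}

In Setting 1, with a one-hot label $y$, the marginal calibration error is
\[
\MCE(F)=\sum_{i=1}^k
\E\,\bigl|F(x,i)-\mathbb{P}[y_i=1\mid F(x,i)]\bigr| .
\]
Theorem 4.2 of \citet{yao2025a} asserts that
$|\MCE(F_{sw})-\MCE(F_w)|\le2\sqrt{1-\exp(-\dist(F_w,F_{sw}))}$. However, no
general bound on this difference can vanish with the disagreement.

\begin{proposition}[Proved in Appendix~\ref{app:cal}]\label{prop:cal}
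There are binary W2SG problems with $\gamma=0.1$ along which
$\dist(F_w,F_{sw})\to0$ while $\MCE(F_{sw})-\MCE(F_w)\to0.8$.
\end{proposition}

\begin{remark}
The proof in \citet{yao2025a} replaces conditioning on the prediction by
conditioning on $x$. It establishes their bound for
$\E\|F(x)-\E[y\mid x]\|_1$ in place of $\MCE(F)$.
\end{remark}

\section{Results Beyond Squared Loss}

We now work in Setting 2 with the reverse loss, under the hypothesis of
\citet{charikar2024} and \citet{yao2025a}.

\begin{assumption}[Convexity]\label{ass:convex}
The class $\cF_s$ is convex.
\end{assumption}

Since $f\mapsto f\circ h_s$ is linear, $V_s$ is then convex too.

\subsection{Upper Bound (Realizability)}

\begin{theorem}[Proved in Appendix~\ref{app:real}]\label{thm:real}
Under Assumption~\ref{ass:convex}, let $F_{sw}$ minimize $\dist(\cdot,F_w)$
over $V_s$. If $F^\star\in V_s$, then
\[
\dist(F^\star,F_{sw})\le\dist(F^\star,F_w)-\dist(F_{sw},F_w).
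\]
\end{theorem}

\begin{remark}
This is Theorem 5.1 of \citet{yao2025a}, and a case of the Pythagorean
inequality of \citet{csiszar1975}. We give the classical proof, in a form that
also applies to a sample.
\end{remark}

\subsection{Upper Bound (Non-Realizability)}

Draw $x_1,\dots,x_n$ independently from $\cP$, and let $\hat F_{sw}$ minimize
$\sum_{i}F(x_i)\log\frac{F(x_i)}{F_w(x_i)}$ over $F\in V_s$. We make explicit
two conventions from the uniform convergence step of
\citet[Appendix B.6]{yao2025a}.

Firstly, the empirical loss estimates the population loss up to scale. That
is, $\cP=\mu/\mu(\Omega)$, where we allow $\mu$ to be any reference measure on
$\cX$. Without this convention the statement is false, as the remark in
Appendix~\ref{app:nonreal} shows. Secondly, the complexity constant
$\cC_{\cF_s}$ is such that $\cR_n(V_s)\le\sqrt{\cC_{\cF_s}/n}$. Here
\[
\cR_n(\cG)=\E\sup_{g\in\cG}\frac1n\sum_{i=1}^n\sigma_i\,g(x_i)
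\]
is the Rademacher complexity, with independent uniform signs $\sigma_i$.

\begin{theorem}[Proved in Appendix~\ref{app:nonreal}]\label{thm:nonreal}
Under Assumption~\ref{ass:convex}, let $\eps=\dist(F^\star,F_s)$ and
$\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{multline*}
\dist(F^\star,\hat F_{sw})\le\dist(F^\star,F_w)-\dist(\hat F_{sw},F_w)\\
+\frac2\gamma\sqrt{\eps\log\frac1\gamma}
+\frac4{\gamma^2}\sqrt{\frac{\cC_{\cF_s}}n}
+\frac1{\gamma^2}\sqrt{\frac{2\log(1/\delta)}n}.
\end{multline*}
\end{theorem}

This is Theorem 5.2 of \citet{yao2025a}, with the same three rates and with
explicit constants.

\section{Conclusion}

The two-sided error bound for W2SG follows from the fact that KL divergence
controls the second moment of the log-ratio. This proof is elementary and
gives the right dependence on the output floor. The same fact handles the
approximation error in the finite-sample guarantee, and first-order optimality
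on the sample reduces the rest to a standard Rademacher bound.

\section*{Limitations}

The bounds are weak when $\gamma$ is very small. For Theorem~\ref{thm:main}
this is unavoidable, while the constants of Theorem~\ref{thm:nonreal} have not
been optimized. We do not treat general $f$-divergences, or the conditional
forward-KL corollaries in the appendix of \citet{yao2025a}.

\begin{thebibliography}{99}

\bibitem[Barron and Sheu(1991)]{barron1991}
A.~R. Barron and C.-H. Sheu. 1991.
Approximation of density functions by sequences of exponential families.
\emph{Annals of Statistics}, 19(3):1347--1369.

\bibitem[B{\l}asiok et~al.(2023)]{blasiok2023}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. 2023.
A unifying theory of distance from calibration. In \emph{STOC}.

\bibitem[Burns et~al.(2023)]{burns2023}
C.~Burns et~al. 2023.
Weak-to-strong generalization: Eliciting strong capabilities with weak
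supervision. arXiv:2312.09390.

\bibitem[Charikar et~al.(2024)]{charikar2024}
M.~Charikar, C.~Pabbaraju, and K.~Shiragur. 2024.
Quantifying the gain in weak-to-strong generalization.
In \emph{NeurIPS}. arXiv:2405.15116.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
I.~Csisz\'ar. 1975.
$I$-divergence geometry of probability distributions and minimization
problems. \emph{Annals of Probability}, 3(1):146--158.

\bibitem[Foster et~al.(2018)]{foster2018}
D.~J. Foster, A.~Sekhari, and K.~Sridharan. 2018.
Uniform convergence of gradients for non-convex learning and optimization.
In \emph{NeurIPS}.

\bibitem[Karim et~al.(2026)]{karim2026}
R.~Karim, T.~Feigl, C.~Mutschler, and F.~Ott. 2026.
Steal the knowledge, inherit the mark: TwinMark for distillation watermarking
via second moments and class multiplexing. arXiv:2609.19011.

\bibitem[Mohri et~al.(2018)]{mohri2018}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. 2018.
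\emph{Foundations of Machine Learning}, second edition. MIT Press.

\bibitem[Mulgund and Pabbaraju(2025)]{mulgund2025}
A.~Mulgund and C.~Pabbaraju. 2025.
Relating misfit to gain in weak-to-strong generalization beyond the squared
loss. arXiv:2501.19105.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
S.~Shalev-Shwartz and S.~Ben-David. 2014.
\emph{Understanding Machine Learning}. Cambridge University Press.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. 2009.
\emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Xu et~al.(2026)]{xu2026}
G.~Xu, W.~Yao, Z.~Wang, and Y.~Liu. 2026.
Weak-to-strong generalization via Bregman bias--variance decomposition.
In \emph{ICML}. arXiv:2505.24313.

\bibitem[Yao et~al.(2025a)]{yao2025a}
W.~Yao, W.~Yang, G.~Xu, Z.~Wang, Y.~Lin, and Y.~Liu. 2025a.
The capabilities and limitations of weak-to-strong generalization:
Generalization and calibration. arXiv:2502.01458.

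\bibitem[Yao et~al.(2025b)]{yao2025b}
W.~Yao, W.~Yang, Z.~Wang, Y.~Lin, and Y.~Liu. 2025b.
Revisiting weak-to-strong generalization in theory and practice: Reverse KL
vs.\ forward KL. arXiv:2502.11107.

\bibitem[Yao et~al.(2025c)]{yao2025c}
W.~Yao, G.~Xu, H.~Tang, W.~Yang, D.~Di, Z.~Wang, and Y.~Liu. 2025c.
On weak-to-strong generalization and $f$-divergence. arXiv:2506.03109.

\end{thebibliography}

\appendix

\section{Further Related Work}\label{app:related}

\paragraph{KL divergence and log-ratios.}
Bounding KL from below by a squared log-ratio is a classical idea.
Inequality~\eqref{eq:key} below is a variant of Lemma 1 of \citet{barron1991},
which assumes a bounded log-ratio instead of a floor. In distillation
watermarking, \citet[Appendix D.4]{karim2026} bound centered logit differences
by KL under a floor, with the same leading behavior $\sqrt{2D/\gamma}$. Our
contribution is the observation that an estimate of this kind proves the W2SG
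theorem directly, with an asymptotically optimal constant.

\paragraph{First-order conditions.}
The identity~\eqref{eq:three} and its use with a one-sided derivative go back
at least to \citet{csiszar1975}. Combining optimality on a sample with uniform
convergence of derivatives is also a familiar device; see, for example,
\citet{foster2018}.

\paragraph{Calibration.}
Expected calibration error is known to be discontinuous in the predictor; see
\citet{blasiok2023}. Proposition~\ref{prop:cal} adapts the usual two-point
example to W2SG.

\section{Main Proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $F$ and $G$ be models, and put $L=\log G-\log F$. Expand the exponential
function at $\log F$ and evaluate it at $\log G$. Its second derivative is at
least $\gamma$ between these points, so Taylor's theorem gives, pointwise,
\[
G\ \ge\ F+FL+\frac\gamma2L^2 .
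\]
Integrate. Since $\int G=\int F$ and $\int FL=-\dist(F,G)$, we get
\begin{equation}\label{eq:key}
\int(\log G-\log F)^2\le\frac2\gamma\,\dist(F,G).
\end{equation}
By Cauchy--Schwarz with $\int F^\star=1$, and then by $F^\star\le1$,
\[
\bigl(\dist(F^\star,F)-\dist(F^\star,G)\bigr)^2
=\Bigl(\int F^\star L\Bigr)^2
\le\int F^\star L^2
\le\frac2\gamma\,\dist(F,G).
\]
Take $(F,G)=(F_{sw},F_w)$ or $(F,G)=(F_w,F_{sw})$.
\end{proof}

\paragraph{Comparison with \citet{yao2025a}.}
Their argument applies the Donsker--Varadhan formula, optimizes a parameter,
chooses a test function, and bounds its subgaussian constant by Hoeffding's
lemma. It also has a gap. The variational step compares the means of one test
function under two measures, but the function chosen afterwards changes with
the measure. The proof above uses none of these steps.

\paragraph{Comparison with \citet{yao2025c}.}
Specialized to KL, the route through total variation can be condensed to
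\[
\Bigl|\int F^\star L\Bigr|\le\frac1\gamma\int|G-F|
\le\frac1\gamma\sqrt{2\,\dist(F,G)} .
\]
The first step is the mean value theorem, and the second is Pinsker's
inequality. A standard proof of the latter establishes the scalar inequality
$3(u-1)^2\le(2u+4)(u\log u-u+1)$ and then applies Cauchy--Schwarz
\citep[Lemma 2.5]{tsybakov2009}. Our entire proof has the shape of that one
cited step, with a plain Taylor bound as the scalar inequality.

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
(a) Keep the notation above. Put $m=(G-F)/L$ where $L\ne0$, and $m=F$
elsewhere. The mean value theorem gives $m\in[\gamma,1]$, and
$\int mL=\int(G-F)=0$. By Cauchy--Schwarz, \eqref{eq:trivial}
and~\eqref{eq:key},
\[
\Bigl(\int F^\star L\Bigr)^2=\Bigl(\int(F^\star-m)L\Bigr)^2
\le(1-\gamma)^2\mu(\Omega)\int L^2
\le\frac{2(1-\gamma)^2}{\gamma^2}\,\dist(F,G).
\]
The comparison with $C_1$ is the inequality $1-\gamma\le\log(1/\gamma)$.

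(b) Take a single input. For $0<t<1-2\gamma$, let
\[
F^\star=(1-\gamma,\gamma),\qquad F_w=(\gamma,1-\gamma),\qquad
F_{sw}=(\gamma+t,1-\gamma-t).
\]
This student minimizes both the forward and the reverse loss over the class
$\{(u,1-u):\gamma+t\le u\le1-\gamma\}$. As $t\to0$, for either choice of $D$,
\[
\dist(F^\star,F_w)-\dist(F^\star,F_{sw})
=\frac{(1-2\gamma)\,t}{\gamma(1-\gamma)}+\cO(t^2),
\qquad
D=\frac{t^2}{2\gamma(1-\gamma)}+\cO(t^3).
\]
The first quantity divided by $\sqrt D$ tends to the stated value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cal}}\label{app:cal}

\begin{proof}
Let $x_+$ and $x_-$ be equally likely, and put
$F_u(x_\pm)=(\frac12\pm u,\frac12\mp u)$. Draw the labels from
$F^\star=F_{0.4}$. Take $F_w=F_0$ and $V_s=\{F_u:t\le u\le0.4\}$, where
$0<t<0.4$. The loss $\dist(F_w,F_u)=-\frac12\log(1-4u^2)$ increases with $u$,
so $F_{sw}=F_t$.

The teacher always predicts $\frac12$, which is the overall frequency of each
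class. Hence $\MCE(F_w)=0$. Each coordinate of $F_t$ determines the input, so
$\MCE(F_{sw})=2(0.4-t)$. Now let $t\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}

\begin{proof}
For models $F$ and $G$, put
$\psi_{F,G}=(F-G)\bigl(1+\log\frac F{F_w}\bigr)$. Expanding the logarithms and
using $\int(F-G)=0$ gives
\begin{equation}\label{eq:three}
\dist(G,F)+\dist(F,F_w)-\dist(G,F_w)
=\int(F-G)\log\frac F{F_w}=\int\psi_{F,G}.
\end{equation}

Let $\nu$ be any finite measure on $\Omega$, and suppose that $F$ minimizes
$H\mapsto\int H\log(H/F_w)\,d\nu$ over $V_s$. For $G\in V_s$, the segment
$F+t(G-F)$, $0\le t\le1$, stays in $V_s$. The right derivative of the
objective at $t=0$ is therefore nonnegative. All values lie in $[\gamma,1]$,
so we may differentiate under the integral, and we obtain
\begin{equation}\label{eq:opt}
\int\psi_{F,G}\,d\nu\le0 .
\end{equation}
Take $\nu=\mu$, $F=F_{sw}$ and $G=F^\star$ in \eqref{eq:three}
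and~\eqref{eq:opt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonreal}}\label{app:nonreal}

\paragraph{Outline of the earlier proof.}
Following \citet{charikar2024}, \citet{yao2025a} apply the projection
inequality twice at the population minimizer, and transfer the result to
$\hat F_{sw}$. This involves nine divergences and five remainders.

\paragraph{Outline of the present proof.}
We apply \eqref{eq:opt} once, to the empirical measure. The population
minimizer never appears, and only two terms need to be bounded.

\medskip
Write $\cP g=\E_{x\sim\cP}\,g(x)$ and $\cP_ng=\frac1n\sum_ig(x_i)$. We use two
textbook facts.

\begin{lemma}[{\citealp[Theorem 3.3]{mohri2018}}, rescaled]\label{lem:rad}
If the functions in $\cG$ take values in $[-B,B]$, then with probability at
least $1-\delta$,
\[
\sup_{g\in\cG}(\cP g-\cP_ng)\le2\cR_n(\cG)+B\sqrt{2\log(1/\delta)/n}.
\]
\end{lemma}

\begin{lemma}[Contraction; {\citealp[Lemma 26.9]{shalev2014}}]\label{lem:con}
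Let the functions in $\cG$ take values in a closed interval $I$, and let
$\phi_x:I\to\mathbb{R}$ be $K$-Lipschitz for every $x$. Then the class
$\{x\mapsto\phi_x(g(x)):g\in\cG\}$ has Rademacher complexity at most
$K\,\cR_n(\cG)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nonreal}]
Write $\hat F=\hat F_{sw}$. In \eqref{eq:three} with
$(F,G)=(\hat F,F^\star)$, split $\hat F-F^\star$ at $F_s$:
\[
\dist(F^\star,\hat F)+\dist(\hat F,F_w)-\dist(F^\star,F_w)
=\underbrace{\int(F_s-F^\star)\log\frac{\hat F}{F_w}}_{T_1}
+\underbrace{\int\psi_{\hat F,F_s}}_{T_2}.
\]

\textbf{The first term.}
Outputs are at most $1$, so $|F_s-F^\star|\le|\log F_s-\log F^\star|$. Apply
Cauchy--Schwarz, then \eqref{eq:key} to each factor, and
then~\eqref{eq:trivial}:
\[
T_1\le\frac2\gamma\sqrt{\eps\,\dist(\hat F,F_w)}
\le\frac2\gamma\sqrt{\eps\log\frac1\gamma}.
\]

\textbf{The second term.}
By \eqref{eq:opt} with $\nu=\cP_n$, we have $\cP_n\psi_{\hat F,F_s}\le0$.
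Hence
\[
T_2=\mu(\Omega)\,\cP\psi_{\hat F,F_s}
\le\mu(\Omega)\sup_{F\in V_s}
\bigl(\cP\psi_{F,F_s}-\cP_n\psi_{F,F_s}\bigr).
\]
Here $\psi_{F,F_s}(x)=\phi_x(F(x))$, where
$\phi_x(u)=(u-F_s(x))\bigl(1+\log\frac u{F_w(x)}\bigr)$ does not depend on the
sample. For $u\in[\gamma,1]$, its two factors are bounded in absolute value by
$1$ and by $1+\log(1/\gamma)\le1/\gamma$. Their derivatives are $1$ and
$1/u\le1/\gamma$. Thus $|\phi_x|\le1/\gamma$ and $|\phi_x'|\le2/\gamma$. By
Lemmas~\ref{lem:rad} and~\ref{lem:con} and by~\eqref{eq:trivial}, with
probability at least $1-\delta$,
\[
T_2\le\frac1\gamma\left(\frac4\gamma\,\cR_n(V_s)
+\frac1\gamma\sqrt{\frac{2\log(1/\delta)}n}\right).
\]
Add the two bounds and use $\cR_n(V_s)\le\sqrt{\cC_{\cF_s}/n}$.
\end{proof}

\begin{remark}
The convention $\cP=\mu/\mu(\Omega)$ cannot be dropped. Let $\mu$ be Lebesgue
measure on $[0,2]$, and let $F_u$ equal $u$ on $[0,1)$ and $1-u$ on $[1,2]$.
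Take $V_s=\{F_u:\frac14\le u\le\frac34\}$ and $F^\star=F_w=F_{1/2}$, so that
$\eps=0$ and $\cR_n(V_s)=\cO(n^{-1/2})$. If $\cP$ is uniform on $[0,1)$, the
empirical loss is $nu\log(2u)$, which increases on $[\frac14,\frac34]$. Then
$\hat F_{sw}=F_{1/4}$ for every $n$, and
$\dist(F^\star,\hat F_{sw})+\dist(\hat F_{sw},F_w)-\dist(F^\star,F_w)$ is a
positive constant.
\end{remark}

\end{document}
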